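# The Number of Interactions Needed to Learn Long-Time Hamiltonian Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In effective Hamiltonian recovery, a learner may run an unknown $k$-local Hamiltonian $H$ on $n$ qubits, with $\|H\|\le1$, for any durations it likes. It must then describe the channel of $e^{-iHt}$ at a given target time $t$. Chen, Li and Slote proved a lower bound of $(n/k)^{\Omega(k)}$ interactions for this task. Their bound does not grow with $t$.

We determine the dependence on $t$ up to constant factors in the exponent. Fix $k\ge3$ and write $t=n^\lambda$. For $\lambda$ between a large constant and $\sqrt n$, diamond-norm error $1/2$ takes
$$n^{\Theta_k(\lambda/\log\lambda)}=t^{\Theta_k(1/\log\log_n t)}$$
interactions. Thus $3$-local Hamiltonians need superpolynomially many interactions at every superpolynomial target time, and $2^{\Omega(\sqrt n)}$ once $t\ge n^{\sqrt n}$. The same bounds hold for estimating the ground energy of a traceless $H$ to within $1/t$.

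The lower bound allows adaptive, controlled and backward queries of unlimited duration. It embeds a Barrington program in a ring of free fermions with hierarchical couplings. The upper bound extends to every linear family of Hamiltonians and uses only prepare-evolve-measure experiments, but is not computationally efficient.

## 1 Introduction

This paper asks how often one must interact with a quantum system in order to predict it far into the future. We are given time evolution access to an unknown $k$-local Hamiltonian $H$ on $n$ qubits, with $\|H\|\le1$. One *interaction* applies $e^{-iH\tau}$ for a duration $\tau$ of our choice. The goal is to output a unitary whose channel is close in diamond norm to that of $e^{-iHt}$.

Chen, Li and Slote [CLS25] call this *effective Hamiltonian recovery*. They showed that it needs $(n/k)^{\Omega(k)}$ interactions, however long each one lasts, for learners that run a sequence of separately measured experiments. For bounded $t$ this is the right form of answer, since $n^{O(k)}$ interactions suffice to learn all the coefficients.

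For large $t$, two simple examples point in opposite directions. If the eigenvectors of $H$ are known, as for $H=\theta Z$, then phase estimation reaches precision $1/t$ with about $\log t$ long interactions. On the other hand, the evolution of $\cos\theta\,Z+\sin\theta\,X$ stays within $O(|\theta|)$ of that of $Z$ forever. So learning *coefficients* to precision $1/t$ takes $\Omega(t)$ interactions.

The second example is harmless for prediction, because an error that no long experiment detects does not affect the dynamics. One might therefore expect $\mathrm{poly}(n^k,\log t)$ interactions to suffice. We show that they do not, and that the answer lies strictly between these two behaviors.

### 1.1 Our Results

**A lower bound for effective Hamiltonian recovery.** Our main result is that the cost of prediction is not bounded by any fixed polynomial in $n$, even at locality three.

**Theorem 1.1** (see Corollary 3.4). *There are absolute constants $c,\lambda_0>0$ such that the following holds for large $n$. Let $t=n^\lambda$ with $\lambda_0\le\lambda\le\sqrt n$. Suppose an algorithm learns the channel of $e^{-iHt}$ to diamond error $1/2$, with probability $2/3$, for every $3$-local $H$ with $\|H\|\le1$. Then it uses at least*
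$$n^{c\lambda/\log\lambda}$$
*interactions. For $t\ge n^{\sqrt n}$, it uses $2^{\Omega(\sqrt n)}$.*

*The parameters.* At polynomial target times, the exponent is unbounded although the locality stays fixed. At $t=n^{\log n}$, the bound is $n^{\Omega(\log n/\log\log n)}$. A correct answer can always be written with $O(n^3\log t)$ bits. Hence counting arguments, such as the packing argument of [CLS25], cannot prove such a bound.

*The model.* The learner may keep quantum memory, make partial measurements, run $H$ backward, and choose unbounded durations in superposition. The bound holds even for deciding whether $H$ equals a given Hamiltonian or has very different dynamics at time $t$. The hard instances are not geometrically local, and their couplings span many scales.

**An upper bound of the same form.** The factor $1/\log\lambda$ in the exponent cannot be removed.

**Theorem 1.2** (see Theorem 5.1 and Corollary 5.2). *For fixed $k$, large $n$ and $t=n^\lambda$ with $\lambda\ge2$, the same task for $k$-local Hamiltonians can be solved with $n^{O_k(\lambda/\log\lambda)}$ interactions.*

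In particular, $t^{o(1)}$ interactions suffice whenever $t$ is superpolynomial in $n$. Each experiment prepares a state, evolves it forward once, and measures. No ancillas or intermediate controls are used. We do not bound the complexity of the states, the measurements or the classical processing.

Together, the two theorems show that for fixed $k\ge3$, polynomially many interactions suffice if and only if $t$ is polynomially bounded.

**Ground energies.** A single number is already as expensive as the whole channel, up to constants in the exponent.

**Theorem 1.3** (see Corollaries 3.4 and 5.2). *The bounds of Theorems 1.1 and 1.2 hold, in the same ranges, for estimating the smallest eigenvalue of a traceless $H$ to additive error $1/t$.*

### 1.2 Our Techniques

**Hiding a point in a gauge field.** A learner with unlimited time can resolve arbitrarily small energy shifts. We therefore build Hamiltonians $H_s$ that are *exactly* isospectral to a reference Hamiltonian, except when a control register holds a secret string $s$.

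We place three flavors of fermions on a ring, and let each bond rotate the flavors depending on the control register. The spectrum depends only on the product of the rotations around the ring. Barrington's commutator construction [Bar89] makes that product the identity on every string except $s$.

**Hierarchical couplings.** The eigenvectors also carry information about $s$. To conceal it, we give the $L$ secret-dependent bonds a small strength $\delta$. On a uniform ring, the effect of going once around would then be about $\delta^L$, which is too small for a tight bound.

Instead, we give the segment between the $(j-1)$st and $j$th weak bonds the energy scale $\delta^{\nu(j)}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Up to factors polynomial in the ring size, the eigenvectors still move by only $\delta$, while the energy shift on the secret string becomes $\delta^{1+\log L}$.

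Hiding one of $n^{\Theta(r)}$ strings takes $L=O(r^2)$ and $\delta=n^{-\Theta(r)}$. The shift is then visible at time $n^{O(r\log r)}$, while the search costs $n^{\Omega(r)}$ interactions.

**Polynomial approximation on the surviving candidates.** The algorithm multiplies its time horizon by a large integer $q$ in each stage. On the set of Hamiltonians consistent with the data so far, the evolution is close to a low-degree polynomial in the coefficients. We show that a stage multiplies this degree by only $6$, independently of $q$. Interpolation then completes $h$ stages with $\mathrm{poly}(q,n^{k6^h})$ experiments. Taking $q\approx t^{1/h}$, with $h$ a small multiple of $\log\lambda$, gives Theorem 1.2.

### 1.3 Related Work

The closest work is [CLS25], which supplies the problem and the cost measure. Its lower bound for a single coefficient also hides a perturbation behind an energy gap. Bluhm, Caro and Oufkir [BCO24] prove exponential lower bounds for Hamiltonians with no locality restriction. Abbas et al. [ACE+25] study a time-constrained distance between sparse Hamiltonians, and bound the number of experiments by counting. We know of no earlier lower bound that is superpolynomial in $n$, at constant locality and constant diamond error, when durations are free.

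Most other results measure total evolution time. Coefficients can be learned at the Heisenberg limit [HTFS23, BLMT24], and Shin and Tong [ST26] give nearly matching bounds for sparse local Hamiltonians. As the one-qubit example shows, any route through coefficients of precision $1/t$ costs $\Omega(t)$ interactions. That example is well known; see [PB14], and [ZG26] for its use against control-free learners. The works [CCH26, SLO26] learn from long-time *data*, whereas we allow all durations and ask for a long-time *prediction*.

Several of our ingredients are classical.

- Barrington's argument was carried to one-qubit rotations in [AMP02].
- The free-fermion solution of a spin ring is from [LSM61], and Majorana fermions in a static gauge field appear in [Kit06].
- Comparing energies at different fluxes through determinants follows [LL93].
- Our couplings are motivated by strong-disorder decimation [DM80] and by the hierarchical chains of [HK85].
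- The search lower bound is the hybrid argument of [BBBV97].
- Geometrically growing durations are familiar from phase estimation and unitary tomography [HKOT23].

### 1.4 Outlook

Our lower bound needs $k\ge3$, and the case $k=2$ remains open, as does the geometrically local case. We do not know whether $2^{\Omega(n)}$ interactions are necessary for sufficiently large $t$. It would also be interesting to match the constants in the exponents.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm or the Euclidean norm, and $\|\cdot\|_1$ for the trace norm. The smallest eigenvalue of $H$ is $\mathcal E(H)$. A Hamiltonian is $k$-local if it is a real combination of Pauli strings of weight at most $k$. The function $\log$ has base two. Implicit constants are absolute unless they carry a subscript.

### 2.1 Access model

An algorithm with $m$ interactions alternates $H$-independent unitaries with $m$ applications of
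$$\sum_\tau|\tau\rangle\langle\tau|\otimes e^{-iH\tau}\otimes I,$$
and then measures. Here $\tau$ ranges over any finite set of real numbers chosen by the algorithm, and the workspace is arbitrary. Storing measurement outcomes coherently shows that this includes the general learning trees of [CLS25]. Including $\tau=0$ provides controlled evolution.

### 2.2 Formal problem statements

Let $\mathcal U(V)$ be the channel $\rho\mapsto V\rho V^\dagger$.

**Definition 2.1.** Let $\mathrm{Dyn}_k(n,t)$ be the least number of interactions with which an algorithm, for every $k$-local $n$-qubit $H$ with $\|H\|\le1$, outputs with probability at least $2/3$ a unitary $V$ satisfying
$$\|\mathcal U(V)-\mathcal U(e^{-iHt})\|_\diamond\le1/2.$$
Define $\mathrm{Gnd}_k(n,t)$ in the same way for estimating $\mathcal E(H)$ to within $1/t$, under the further promise that $H$ is traceless.

Both quantities are nondecreasing in $k$.

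### 2.3 Majorana operators

On $u$ qubits, set $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. These are pairwise anticommuting Hermitian involutions.

**Fact 2.2.** *Let $O$ be a real orthogonal $2u\times2u$ matrix, and let $\gamma'=O\gamma$.*

1. *The $\gamma'_j$ are again anticommuting Hermitian involutions, and $\gamma'_1\cdots\gamma'_{2u}=\det(O)\,\gamma_1\cdots\gamma_{2u}$.*
2. *For any partition of the indices into pairs $(j,j')$, the operators $i\gamma'_j\gamma'_{j'}$ are commuting involutions. Each of their $2^u$ joint eigenspaces has dimension one.*
3. *If $\|O-I\|=\eta<1$, there is a unitary $W$ commuting with $Z^{\otimes u}$ such that $W\gamma_jW^\dagger=\gamma'_j$ for all $j$ and $\|W-I\|\le u\eta$.*

These are standard. For part 3, write $O$ as at most $u$ plane rotations through angles $|\theta|\le\pi\eta/2$. Each is implemented by $\exp(\pm\theta\gamma\tilde\gamma/2)$, where $\gamma,\tilde\gamma$ are the Majorana operators of an orthonormal basis of its plane.

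### 2.4 Metrics

An *experiment of duration at most $T$* is a triple $\omega=(\tau,\psi,\phi)$, with $0\le\tau\le T$ and unit vectors $\psi,\phi$. It uses one interaction and accepts with probability $p_H(\omega)=|\langle\phi|e^{-iH\tau}|\psi\rangle|^2$. Define
$$\operatorname{dist}_T(H,H')=\max_{0\le\tau\le T}\|e^{-iH\tau}-e^{-iH'\tau}\|,\qquad \operatorname{obs}_T(H,H')=\max_\omega|p_H(\omega)-p_{H'}(\omega)|.$$

**Lemma 2.3.** *Let $H,H'$ be traceless and Hermitian, and let $T>0$.*

1. *$\operatorname{dist}_T(H,H')\le\pi\operatorname{obs}_T(H,H')$.*
2. *If $\operatorname{dist}_T(H,H')\le1/2$, then $|\mathcal E(H)-\mathcal E(H')|\le1/T$.*

*Proof.* Let $V(\tau)=e^{iH\tau}e^{-iH'\tau}$.

For part 1, we may assume $\eta=\operatorname{obs}_T(H,H')<1$. Choose continuous eigenphases $\theta_j(\tau)$ of $V(\tau)$ with $\theta_j(0)=0$. They sum to zero, since $\det V(\tau)=1$. For fixed $\tau$ and $\psi$,
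$$\max_\phi|p_H-p_{H'}|=\sqrt{1-|\langle\psi|V(\tau)|\psi\rangle|^2}.$$
Taking $\psi$ to be an equal superposition of two eigenvectors gives $|\sin((\theta_j-\theta_{j'})/2)|\le\eta$. By continuity, $|\theta_j-\theta_{j'}|\le2\arcsin\eta\le\pi\eta$. Hence every $|\theta_j|\le\pi\eta$.

For part 2, let $\bar V=T^{-1}\int_0^TV(\tau)\,d\tau$. Then $\|\bar V-I\|\le1/2$, and
$$H\bar V-\bar VH'=(V(T)-I)/(iT).$$
If $\psi$ is a unit eigenvector of $H'$ with eigenvalue $E$, then $\|(H-E)\bar V\psi\|\le1/(2T)$ and $\|\bar V\psi\|\ge1/2$. So $H$ has an eigenvalue within $1/T$ of $E$. The same holds with $H$ and $H'$ exchanged. ∎

## 3 Reducing hardness of prediction to programs that hide a point

A *literal* on $\{\pm1\}^B$, where $B\ge1$, is a function of the form $\pm1$ or $\pm x_v$. Put
$$M(y)=\operatorname{diag}(1,1,y),\qquad F=\operatorname{diag}(1,-1,-1).$$
A *program* $\Pi$ of length $G$ is a list of instructions $(R_g,y_g)$, where $R_g\in SO(3)$ and $y_g$ is a literal. Its value is
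$$\Pi(x)=R_1M(y_1(x))\cdots R_GM(y_G(x)).$$

**Definition 3.1** (Hiding family). Let $\ell\ge1$ and $d\ge2$ be integers, and let $S\subseteq\{\pm1\}^B$ be nonempty. An *$(\ell,d)$-hiding family* for $S$ consists of programs $\Pi_\emptyset$ and $\Pi_s$ ($s\in S$), all of length $G=2^d\ell$, with the following properties.

1. They have the same $R_g$ for every $g$, and the same $y_g$ whenever $\ell$ does not divide $g$.
2. $\Pi_\emptyset(x)=I$ for all $x$.
3. $\Pi_s(s)=F$, and $\Pi_s(x)=I$ for $x\ne s$.

Thus at most $2^d$ instructions depend on the secret. This section proves the following reduction.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds. Suppose $S\subseteq\{\pm1\}^B$ has an $(\ell,d)$-hiding family, and let $G=2^d\ell$. If $n\ge B+3G$ and $t\ge(G|S|)^{Cd}$, then*
$$\mathrm{Dyn}_3(n,t),\ \mathrm{Gnd}_3(n,t)\ \ge\ \sqrt{|S|}/9.$$

Section 4 supplies two families.

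**Theorem 3.3.** *Let $r\ge2$.*

1. *The set $\{\pm1\}^r$ has a $(1,d)$-hiding family with $2^d\le16r^2$.*
2. *For $B\ge r$, the set of points of $\{\pm1\}^B$ with exactly $r$ negative coordinates has an $(\ell,d)$-hiding family with $\ell\le B^{O(1)}$ and $2^d\le32r^2$.*

**Corollary 3.4.** *There are absolute constants $c,\lambda_0>0$ such that, for large $n$, every $k\ge3$, every $\lambda\in[\lambda_0,\sqrt n]$ and every $t\ge n^\lambda$,*
$$\mathrm{Dyn}_k(n,t),\ \mathrm{Gnd}_k(n,t)\ \ge\ n^{c\lambda/\log\lambda}.$$

*Proof.* Let $c'$ be a small constant. Choose $\lambda_0$ large enough that $r\ge2$ in both cases below.

If $\lambda\le\log n$, use the second family with $r=\lfloor c'\lambda/\log\lambda\rfloor$ and $B=\lfloor n^{c'}\rfloor$. Then $B+3G\le B^{O(1)}\le n$. Since $r\le\sqrt B$, we have $B^{r/2}\le|S|\le B^r$. Therefore $(G|S|)^{Cd}\le n^{O(r\log r)}\le n^\lambda$. Theorem 3.2 gives the bound $B^{r/4}/9$.

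If $\lambda>\log n$, use the first family with $r=\lfloor c'\lambda\log n/\log\lambda\rfloor$. Since $\lambda\le\sqrt n$, we have $r\le2c'\sqrt n$, so $B+3G\le49r^2\le n$. Since $r\le\lambda^2$, we also have $(G|S|)^{Cd}\le2^{O(r\log r)}\le n^\lambda$. Theorem 3.2 gives the bound $2^{r/2}/9$.

Both bounds are $n^{\Omega(\lambda/\log\lambda)}$. ∎

### 3.1 Proof of Theorem 3.2

Our Hamiltonians act on $B$ control qubits and $3G$ ring qubits. Any remaining qubits are idle. Let $Q_s$ project the control qubits onto the basis state with $Z$-eigenvalues $s$. For the rest of this section, assume
$$0<\delta\le c_0G^{-5},$$
where $c_0$ is a sufficiently small absolute constant.

**Theorem 3.5.** *For every $(\ell,d)$-hiding family there are traceless $3$-local Hamiltonians $H_\emptyset$ and $H_s$ ($s\in S$) of norm at most $12G$, and a number $\Delta\ge\delta^{d+1}/(36G^{3/2})$, such that for every $s\in S$:*

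1. *$\|(e^{-iH_s\tau}-e^{-iH_\emptyset\tau})(I-Q_s)\|=O(G^5\delta)$, uniformly over all $\tau\in\mathbb R$.*
2. *$\mathcal E(H_s)=\mathcal E(H_\emptyset)-2\Delta$.*
3. *At $\tau=\pi/(2\Delta)$, the channels of $e^{-iH_s\tau}$ and $e^{-iH_\emptyset\tau}$ have diamond distance at least $2-O(G^5\delta)$.*

*Proof of Theorem 3.2, assuming Theorem 3.5.* Set $\delta=c_1G^{-5}|S|^{-1/2}$. For a small enough constant $c_1$, the bound in part 1 is at most $|S|^{-1/2}$, and the distance in part 3 exceeds $1$.

Multiply all the Hamiltonians by $\pi/(2\Delta t)$. For large $C$ we have $t\ge(G|S|)^{Cd}\ge6\pi G/\Delta$, so the rescaled norms are at most $1$. Part 1 is unaffected by rescaling.

The ground energies of $H_s$ and $H_\emptyset$ now differ by $\pi/t>2/t$, and their time-$t$ channels are more than $1$ apart. In either problem, no output is correct for both. So the final states of a successful algorithm on $H_s$ and $H_\emptyset$ are at Euclidean distance at least $1/3$.

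Let $\psi_j$ be the state just before the $j$th interaction in the run on $H_\emptyset$. Replacing the $m$ interactions one at a time, and using part 1, gives
$$\frac13\le\sum_{j=1}^m\Big(|S|^{-1/2}+2\|Q_s\psi_j\|\Big).$$
The projections $Q_s$ are mutually orthogonal, so the average of $\|Q_s\psi_j\|$ over $s$ is at most $|S|^{-1/2}$. Averaging yields $1/3\le3m/\sqrt{|S|}$. ∎

### 3.2 Proof of Theorem 3.5

**The couplings.** Let $L=2^d$. Divide the cells $1,\dots,G$ into $L$ consecutive blocks of length $\ell$. For $1\le j\le L$, let $\nu(j)$ be the exponent of $2$ in $j$, and put
$$E_j=\delta^{\nu(j)}\Big(1+\frac{j}{8G^2}\Big).$$
For a cell $g$ in block $j$, set $w_g=E_j$. Set $w'_g=\delta$ if $g$ is the last cell of the block, and $w'_g=E_j$ otherwise.

For $\sigma\in\{\pm1\}$, let $A^\sigma$ be the $G\times G$ matrix whose nonzero entries are
$$A^\sigma_{g,g}=w_g,\qquad A^\sigma_{g,g+1}=-w'_g\quad(g<G),\qquad A^\sigma_{G,1}=\sigma\delta.$$
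Deleting the entries between different blocks leaves $A^0=\bigoplus_jE_jJ$. Here $J$ is the $\ell\times\ell$ matrix with $1$ on the diagonal and $-1$ just above it.

Fix a singular value decomposition $A^0=\sum_{\beta=1}^G\mu_\beta v_\beta u_\beta^{\mathsf T}$ in which each pair $u_\beta,v_\beta$ is supported on one block. Let $\mu_{\min}=\min_\beta\mu_\beta$. The next two lemmas are proved in Section 3.3.

**Lemma 3.6.** *For each $\sigma\in\{\pm1\}$ there are numbers $\mu_\beta^\sigma\in[\mu_\beta/2,2\mu_\beta]$ and orthogonal matrices $U,V$, each within $O(G^4\delta)$ of the identity, such that*
$$A^\sigma=V\bar A^\sigma U^{\mathsf T},\qquad\text{where}\quad\bar A^\sigma=\sum_\beta\mu_\beta^\sigma v_\beta u_\beta^{\mathsf T}.$$
*In particular, $\bar A^\sigma$ is block diagonal.*

**Lemma 3.7.** *The number $\Delta=\|A^+\|_1-\|A^-\|_1$ satisfies*
$$\frac{\delta^{d+1}}{36G^{3/2}}\le\Delta\le6\delta\mu_{\min}.$$

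**The Hamiltonian.** Cell $g$ consists of ring qubits $3g-2,3g-1,3g$. Arrange its six Majorana operators in two column vectors,
$$a_g=(\gamma_{6g-4},\gamma_{6g-3},\gamma_{6g-5})^{\mathsf T},\qquad b_g=(\gamma_{6g-2},\gamma_{6g-1},\gamma_{6g})^{\mathsf T}.$$
We call the coordinate $\alpha\in\{1,2,3\}$ the *flavor*. The parity operator
$$\Gamma=\prod_{g,\alpha}(-i\,b_{g\alpha}a_{g\alpha})$$
equals $\pm Z^{\otimes3G}$ and commutes with every product of two Majorana operators.

Given a program $\Pi$, interpret $x_v$ as the operator $Z$ on control qubit $v$, and define
$$H_\Pi=i\sum_{g=1}^Gw_g\,b_g^{\mathsf T}R_g^{\mathsf T}a_g-i\sum_{g=1}^{G-1}w'_g\,b_g^{\mathsf T}M(y_g)a_{g+1}-i\delta\,\Gamma\,b_G^{\mathsf T}M(y_G)a_1.$$
Set $H_s=H_{\Pi_s}$ and $H_\emptyset=H_{\Pi_\emptyset}$. These operators are Hermitian and traceless. Each of the $2G$ bonds has norm at most $6$, so $\|H_\Pi\|\le12G$.

Each term of the first sum acts within one cell. In the second sum, the three products $b_{g\alpha}a_{g+1,\alpha}$ act on the ring qubits
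$$\{3g-1,3g,3g+1\},\qquad\{3g,3g+1,3g+2\},\qquad\{3g,3g+1\}.$$
Only the third is multiplied by a literal. In the closing bond, $\Gamma$ cancels the long string of $Z$ operators, which leaves the same three supports modulo $3G$. Hence $H_\Pi$ is $3$-local.

**Changing the gauge.** The operator $H_\Pi$ commutes with $\Gamma$ and with $Z$ on each control qubit. Fix a sector $(x,p)$, in which the controls equal $x$ and $\Gamma=p$. Define
$$O_g=R_1M(y_1(x))\cdots R_{g-1}M(y_{g-1}(x)),\qquad a'_g=O_ga_g,\qquad b'_g=O_gR_gb_g,$$
with $O_1=I$. Then
$$b_g^{\mathsf T}R_g^{\mathsf T}a_g=b_g'^{\mathsf T}a'_g,\qquad b_g^{\mathsf T}M(y_g)a_{g+1}=b_g'^{\mathsf T}a'_{g+1},\qquad b_G^{\mathsf T}M(y_G)a_1=b_G'^{\mathsf T}\Pi(x)a'_1.$$

For a program in the family, $\Pi(x)$ is diagonal, so the three flavors decouple. Write $a'^{(\alpha)}=(a'_{g\alpha})_{g\le G}$, and similarly for $b'$. On the sector, $H_\Pi$ agrees with
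$$i\sum_{\alpha=1}^3(b'^{(\alpha)})^{\mathsf T}A^{\sigma_\alpha}a'^{(\alpha)},\qquad\sigma_\alpha=-p\,\Pi(x)_{\alpha\alpha}.\tag{1}$$

For any signs $\boldsymbol\sigma=(\sigma_1,\sigma_2,\sigma_3)$, define the comparison operator
$$\bar H_x(\boldsymbol\sigma)=i\sum_\alpha(b'^{(\alpha)})^{\mathsf T}\bar A^{\sigma_\alpha}a'^{(\alpha)}=\sum_{\alpha,\beta}\mu_\beta^{\sigma_\alpha}N_{\alpha\beta},$$
where $N_{\alpha\beta}=i\,(v_\beta^{\mathsf T}b'^{(\alpha)})(u_\beta^{\mathsf T}a'^{(\alpha)})$. The $N_{\alpha\beta}$ are commuting involutions.

Take the signs in (1). By Lemma 3.6 and Fact 2.2, the operator (1) equals $W\bar H_x(\boldsymbol\sigma)W^\dagger$, where $W$ commutes with $\Gamma$ and $\|W-I\|=O(G^5\delta)$. So $H_\Pi$ and $\bar H_x(\boldsymbol\sigma)$ have the same spectrum on the sector, and there
$$\|e^{-iH_\Pi\tau}-e^{-i\bar H_x(\boldsymbol\sigma)\tau}\|\le2\|W-I\|=O(G^5\delta)\quad\text{for all }\tau\in\mathbb R.\tag{2}$$

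**Proof of part 1.** When the three signs agree,
$$\bar H_x(\sigma,\sigma,\sigma)=i\sum_{g,g'}\bar A^\sigma_{g,g'}\;b_g^{\mathsf T}R_g^{\mathsf T}O_g^{\mathsf T}O_{g'}\,a_{g'}.\tag{3}$$
Only cells $g,g'$ in the same block contribute. The product $O_g^{\mathsf T}O_{g'}$ involves only the instructions from $\min(g,g')$ to $\max(g,g')-1$. None of these is the last instruction of a block. Hence (3) is the same operator for every program in the family, at every $x$.

If $x\ne s$, then $\Pi_s(x)=\Pi_\emptyset(x)=I$. Both Hamiltonians then have the comparison operator $\bar H_x(-p,-p,-p)$ in sector $(x,p)$. Part 1 follows from (2).

**Proof of part 2.** Let $\Omega_x$ be the state with every $N_{\alpha\beta}=-1$. It is the unique ground state of $\bar H_x(\boldsymbol\sigma)$ for every choice of signs, with energy $-\sum_\alpha\|A^{\sigma_\alpha}\|_1$. In particular it is the ground state of (3), so it can be chosen the same for all programs in the family.

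The change of Majorana basis that defines the $N_{\alpha\beta}$ has determinant
$$\prod_g\det(O_g)\det(O_gR_g)\cdot\big(\det[u_\beta]\det[v_\beta]\big)^3=1,$$
because $\det R_g=1$ and $\det A^0>0$. Hence $\Gamma=\prod_{\alpha,\beta}(-N_{\alpha\beta})$, and $\Omega_x$ has parity $+1$.

Let $E_*=-3\|A^-\|_1$. The lowest energy in sector $(x,+1)$ is therefore $E_*$ if $\Pi(x)=I$, and $E_*-2\Delta$ if $\Pi(x)=F$.

In a sector with $p=-1$, every joint eigenvector of the $N_{\alpha\beta}$ has some $N_{\alpha\beta}=+1$. Its energy is at least
$$-3\|A^+\|_1+\mu_{\min}=E_*-3\Delta+\mu_{\min}>E_*,$$
by Lemmas 3.6 and 3.7. So $\mathcal E(H_\emptyset)=E_*$ and $\mathcal E(H_s)=E_*-2\Delta$.

**Proof of part 3.** Choose $x\ne s$, and evolve $(|s\rangle\Omega_s+|x\rangle\Omega_x)/\sqrt2$ for time $\pi/(2\Delta)$. Under the comparison operators for $H_\emptyset$, the two terms acquire the same phase. Under those for $H_s$, their phases differ by $\pi$. The two resulting states are orthogonal. By (2), the true states are within $O(G^5\delta)$ of them. ∎

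### 3.3 Analysis of the hierarchical ring

The singular values of $J$ are $2\sin\frac{(2j-1)\pi}{4\ell+2}$ for $1\le j\le\ell$. They lie in $[1/(2\ell),2]$ and are at least $1/\ell^2$ apart. Therefore $\mu_{\min}\ge\delta^d/(2\ell)$. Moreover,
$$|\mu_\beta-\mu_{\beta'}|\ge\frac{\max(\mu_\beta,\mu_{\beta'})}{16G^2}\qquad(\beta\ne\beta').\tag{4}$$
There are three cases in checking (4).

- If the two blocks have different values of $\nu$, the ratio of the smaller number to the larger is at most $8\ell\delta\le1/2$.
- If they have the same $\nu$ and use the same singular value of $J$, the factors $1+j/(8G^2)$ give the separation.
- Otherwise, the difference is at least $\delta^\nu(\ell^{-2}-\tfrac14\ell^{-2})$, while both numbers are at most $4\delta^\nu$.

*Proof of Lemma 3.6.* Write $A=A^\sigma$. With block indices taken modulo $L$, its diagonal blocks are $E_jJ$, and its $(j,j+1)$ blocks are $\pm\delta e_\ell e_1^{\mathsf T}$. The all-ones vector satisfies $J\mathbf 1=e_\ell$ and $J^{\mathsf T}\mathbf 1=e_1$.

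Fix a singular triple $(\mu,u,v)$ of $A^0$ in block $j$, and let $\nu=\nu(j)$. The vector $Au-\mu v$ is supported on block $j-1$ and can be much larger than $\mu$. We cancel this error one block at a time.

Let $\kappa_0$ be the first coordinate of $u$ in its block. Form $\tilde u$ by adding $\kappa_h\mathbf 1$ to $u$ in block $j-h$, for $1\le h<2^\nu$, where
$$\kappa_h=\pm\delta\kappa_{h-1}/E_{j-h}.$$
Choose each sign so that $A\tilde u$ vanishes on block $j-h$. The only error left is $\pm\delta\kappa_{2^\nu-1}e_\ell$ in block $j-2^\nu$. (When $j=L$, this is block $j$ itself.)

For $0<h<2^\nu$ we have $\nu(j-h)=\nu(h)$. Legendre's formula gives $h-\sum_{h'=1}^h\nu(h')=\operatorname{ones}(h)$, the number of ones in the binary expansion of $h$. Hence
$$|\kappa_h|\le\delta^{\operatorname{ones}(h)}.$$
Since $\operatorname{ones}(h)\ge1$ for $h\ge1$, and $\operatorname{ones}(2^\nu-1)=\nu$, we obtain
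$$\|\tilde u-u\|\le\sqrt G\,\delta,\qquad\|A\tilde u-\mu v\|\le\delta^{\nu+1}\le2\ell\delta\mu.$$
The same construction for $A^{\mathsf T}$, in the blocks $j+h$, gives a vector $\tilde v$ with $\|\tilde v-v\|\le\sqrt G\,\delta$ and $\|A^{\mathsf T}\tilde v-\mu u\|\le2\ell\delta\mu$.

Now put
$$\mathcal A=\begin{pmatrix}0&A^{\mathsf T}\\A&0\end{pmatrix},\qquad z=\frac1{\sqrt2}\begin{pmatrix}\tilde u\\\tilde v\end{pmatrix}.$$
Then $\|z\|\ge1$ and $\|(\mathcal A-\mu)z\|\le3G\delta\mu$. So $\mathcal A$ has an eigenvalue within $3G\delta\mu$ of $\mu$.

By (4), these $G$ intervals are disjoint. The spectrum of $\mathcal A$ is symmetric about zero, so each interval contains exactly one eigenvalue, and the other $G$ eigenvalues are negative. Let $\mu_\beta^\sigma$ be the eigenvalue near $\mu_\beta$.

By (4) again, all other eigenvalues are at distance at least $\mu/(32G^2)$ from $\mu$. The component of $z$ orthogonal to the selected eigenvector thus has norm at most $96G^3\delta$. With a suitable sign, that unit eigenvector is $(u'_\beta,v'_\beta)/\sqrt2$, where $u'_\beta,v'_\beta$ are singular vectors of $A$ within $O(G^3\delta)$ of $u_\beta,v_\beta$.

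The orthogonal maps $U:u_\beta\mapsto u'_\beta$ and $V:v_\beta\mapsto v'_\beta$ have the required properties. ∎

*Proof of Lemma 3.7.* Expanding the determinant gives
$$\det A^\sigma=(1+\sigma\theta)\prod_gw_g,\qquad\theta=\frac{\delta^L}{\prod_jE_j}.$$
We have $\sum_{j\le L}\nu(j)=L-1$ and $\prod_j(1+j/(8G^2))\le2$. So $\delta/2\le\theta\le\delta$.

Let $f_\sigma(y)=\det(y^2I+(A^\sigma)^{\mathsf T}A^\sigma)$. The matrix inside the determinant is tridiagonal apart from two corner entries. These are proportional to $\sigma$, and no other entry depends on $\sigma$.

A term of the determinant therefore depends on $\sigma$ only if it uses exactly one corner. Its permutation is then a cyclic shift, which uses no diagonal entry. Thus $f_+-f_-$ is independent of $y$, and
$$\frac{f_+(y)}{f_-(y)}=1+\frac{\theta'}{\prod_\beta\big(1+y^2/(\mu_\beta^-)^2\big)},\qquad\theta'=\frac{4\theta}{(1-\theta)^2}\in[2\delta,5\delta].$$
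The identity $\int_0^\infty\ln(1+\xi^2/y^2)\,dy=\pi\xi$, for $\xi>0$, gives
$$\Delta=\frac1\pi\int_0^\infty\ln\frac{f_+(y)}{f_-(y)}\,dy.$$

Let $\xi=\min_\beta\mu_\beta^-$, which lies in $[\mu_{\min}/2,2\mu_{\min}]$. Keeping only its factor in the product gives $\Delta\le\theta'\xi/2\le6\delta\mu_{\min}$.

For $y\le\xi/\sqrt G$, the product is at most $e$, so the integrand is at least $\theta'/(2e)\ge\delta/e$. Hence
$$\Delta\ge\frac{\delta\xi}{9\sqrt G}\ge\frac{\delta^{d+1}}{36G^{3/2}}.\qquad∎$$

## 4 Programs that hide a point

We now prove Theorem 3.3. We run Barrington's argument in $SO(3)$, counting separately the instructions that depend on the secret.

A *word* is a product of constant matrices in $SO(3)$ and factors $M(y)$. Its *size* is the number of factors $M(y)$. A word of size $u$ is a program of length $u+1$: merge adjacent constants, and give the final constant the literal $+1$.

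A word *represents* a Boolean predicate if it equals $F$ where the predicate is true and $I$ elsewhere. We regard a literal as true when it equals $-1$.

**Lemma 4.1.** *A formula of depth $h$ in literals, binary AND gates and negations is represented by a word of size at most $2\cdot4^h$. The constants of the word, and the positions at which each leaf is read, depend only on the shape of the formula.*

*Proof.* A literal $y$ is represented by $RM(y)R^{\mathsf T}M(y)=\operatorname{diag}(1,y,y)$, where $R$ is a quarter-turn about the first axis. Multiplying a word by $F$ negates its predicate.

For conjunction, choose half-turns $F_1,F_2$ whose axes are perpendicular to the first axis and meet at angle $\pi/4$. Then $F_1F_2$ is a quarter-turn about the first axis, so $(F_1F_2)^2=F$.

All half-turns are conjugate in $SO(3)$. We can therefore conjugate the words for two predicates into words $W_1,W_2$ with values in $\{I,F_1\}$ and $\{I,F_2\}$. Then $(W_1W_2)^2$ represents their conjunction, and uses each word twice. ∎

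*Proof of Theorem 3.3.* A balanced conjunction of $r$ literals is represented by a word of size at most $2\cdot4^{\lceil\log r\rceil}\le8r^2$.

For part 1, use the literals $-s_1x_1,\dots,-s_rx_r$. They are all true exactly when $x=s$. For $\Pi_\emptyset$, replace each of them by $+1$. Pad with trivial instructions $(I,+1)$ up to the least power of two exceeding $8r^2$.

For part 2, let $\varphi(x)$ state that exactly $r$ coordinates of $x$ are negative. Counting is in $\mathsf{NC}^1$, so $\varphi$ has a formula of depth $O(\log B)$ and a word of size $B^{O(1)}$. For $s\in S$, the predicate
$$\varphi(x)\ \wedge\bigwedge_{v:\,s_v=-1}[x_v=-1]$$
is true exactly at $x=s$. Its word gives a program of length $\ell=B^{O(1)}$, in which at most $16r^2$ literal occurrences come from the second conjunct. Only these depend on $s$. Replacing them by $+1$ gives $\Pi_\emptyset$.

Cut the programs after each of these occurrences. This gives at most $16r^2+1$ pieces. Pad each piece at its beginning with trivial instructions, to length $\ell$. Finally, append trivial blocks until their number is the least power of two exceeding $16r^2$. Every secret-dependent literal now sits at a position divisible by $\ell$. ∎

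## 5 An upper bound for every linear family of Hamiltonians

The algorithm uses locality only through the number of parameters.

**Theorem 5.1.** *Let $\mathcal L$ be a known real vector space of traceless Hermitian matrices, of dimension $N\ge1$. Let $t\ge1$ and $0<\varepsilon\le1/2$, and put $\Lambda=\log t/\log(N+1)$. There is an algorithm that, for every $H\in\mathcal L$ with $\|H\|\le2$, outputs $\hat H\in\mathcal L$ with $\operatorname{dist}_t(H,\hat H)\le\varepsilon$, with probability at least $2/3$. It performs*
$$\Big(\frac{N+1}{\varepsilon}\Big)^{O(1)}\,t^{O(1/\log(2+\Lambda))}$$
*experiments, each with one forward interaction.*

**Corollary 5.2.** *For fixed $k$, large $n$ and $t=n^\lambda$ with $\lambda\ge2$,*
$$\mathrm{Dyn}_k(n,t),\ \mathrm{Gnd}_k(n,t)\ \le\ n^{O_k(\lambda/\log\lambda)}.$$

*Proof.* Removing the identity component of $H$ changes no channel and leaves the norm at most $2$. Apply Theorem 5.1 to the traceless $k$-local matrices, with $\varepsilon=1/4$. Here $N+1\le n^{2k}$, so $\Lambda\ge\lambda/(2k)$, which gives the stated count.

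The diamond error of $e^{-i\hat Ht}$ is at most $2\varepsilon=1/2$. For traceless $H$, Lemma 2.3 gives $|\mathcal E(H)-\mathcal E(\hat H)|\le1/t$. ∎

### 5.1 Polynomial approximation on a set of candidates

Fix an integer $q\ge32$ and a basis of $\mathcal L$. A *polynomial* $P(H,\tau)$ will mean a polynomial in the $N$ coordinates of $H$, whose coefficients are continuous matrix-valued functions of $\tau$.

**Definition 5.3.** A set $K\subseteq\mathcal L$ is *$(T,D)$-approximable* if, for every integer $a\ge1$, some polynomial $P$ of degree at most $aD$ satisfies
$$\|e^{-iH\tau}-P(H,\tau)\|\le q^{-a}\qquad\text{for all }H\in K,\ 0\le\tau\le T.$$

This property passes to subsets. The following lemma is the main step.

**Lemma 5.4.** *If $K$ is $(T,D)$-approximable and has $\operatorname{dist}_T$-diameter at most $q^{-2}$, then $K$ is $(qT,6D)$-approximable.*

*Proof.* We may assume $K$ is nonempty. All norms in this proof are suprema over $K\times[0,T]$.

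Fix $H_0\in K$. The polynomial $P_0=e^{-iH_0\tau}$ has degree zero and error at most $q^{-2}$. For $a\ge1$, choose $P_a$ with error at most $q^{-a-2}$ and degree at most $(a+2)D\le3aD$.

Put $\Phi_0=P_0$ and $\Phi_a=P_a-P_{a-1}$. Then $\deg\Phi_a\le3aD$, and
$$e^{-iH\tau}=\sum_{a\ge0}\Phi_a,\qquad\|\Phi_0\|=1,\qquad\|\Phi_a\|\le2q^{-a-1}\quad(a\ge1).$$
Taking the $q$th power gives
$$e^{-iHq\tau}=\sum_{b\ge0}\Psi_b,\qquad\Psi_b=\sum_{a_1+\dots+a_q=b}\Phi_{a_1}\cdots\Phi_{a_q},$$
where $\deg\Psi_b\le3bD$. With $z=q/2$,
$$\sum_bz^b\|\Psi_b\|\le\Big(\sum_az^a\|\Phi_a\|\Big)^q\le(1+2/q)^q\le e^2.$$
Truncating at $b=2a$ therefore leaves an error of at most $e^2z^{-2a-1}\le q^{-a}$. The truncation has degree at most $6aD$. ∎

To turn approximations into experiments, we use the standard maximal-determinant choice of interpolation points.

**Fact 5.5.** *Let $\mathcal V$ be an $R$-dimensional space of continuous real functions on a compact set. There are points $\omega_1,\dots,\omega_R$ such that $\sup|f|\le\sum_{u=1}^R|f(\omega_u)|$ for every $f\in\mathcal V$.*

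*Proof.* Fix a basis $f_1,\dots,f_R$, and choose the points to maximize $|\det(f_v(\omega_u))|$. The maximum is positive by linear independence. By Cramer's rule, the Lagrange basis for these points is bounded by $1$ in absolute value. ∎

### 5.2 The algorithm: proof of Theorem 5.1

**Parameters.** Set $h=4+\lfloor\log_{36}(2+\Lambda)\rfloor$ and
$$q=\Big\lceil\max\big\{\varepsilon^{-1},\ t^{1/(h-3)},\ (N+1)^{8\cdot6^h}\big\}\Big\rceil,\qquad T_j=q^{j-2}/4.$$
Then $q\ge\max(32,h)$ and $T_h\ge t$.

The algorithm builds sets $K_0\supseteq K_1\supseteq\dots\supseteq K_h$. It maintains the invariant that $K_j$ is $(T_j,6^j)$-approximable and has $\operatorname{dist}_{T_j}$-diameter at most $q^{-2}$.

Start with $K_0=\{H'\in\mathcal L:\|H'\|\le2\}$. Its diameter is at most $4T_0=q^{-2}$, and Taylor expansion shows that it is $(T_0,1)$-approximable.

**Stage $j$.** By Lemma 5.4, $K_{j-1}$ is $(T_j,6^j)$-approximable. Take a polynomial $P$ of degree at most $4\cdot6^j$ and error at most $q^{-4}$. For experiments of duration at most $T_j$, define
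$$f_{H'}(\tau,\psi,\phi)=|\langle\phi|P(H',\tau)|\psi\rangle|^2.$$
For $H'\in K_{j-1}$, this function is uniformly within $3q^{-4}$ of $p_{H'}$.

It is also a real polynomial in $H'$ of degree at most $8\cdot6^j$. So all the functions $f_{H'}$ lie in one space of dimension $R\le(N+1)^{8\cdot6^j}\le q$.

Choose $\omega_1,\dots,\omega_R$ for this space by Fact 5.5. Run each experiment $q^9$ times, and let $\hat p_u$ be its acceptance frequency. Set
$$K_j=\{H'\in K_{j-1}:\ |p_{H'}(\omega_u)-\hat p_u|\le q^{-4}\text{ for all }u\}.$$
If this set is empty, abort.

For $H',H''\in K_j$ we have $|f_{H'}(\omega_u)-f_{H''}(\omega_u)|\le8q^{-4}$ for every $u$. Fact 5.5 gives
$$\operatorname{obs}_{T_j}(H',H'')\le8Rq^{-4}+6q^{-4}\le9q^{-3}.$$
By Lemma 2.3, $\operatorname{dist}_{T_j}(H',H'')\le9\pi q^{-3}\le q^{-2}$. This proves the invariant.

**Correctness.** By Hoeffding's inequality, each frequency is off by more than $q^{-4}$ with conditional probability at most $2e^{-2q}$. There are at most $hq\le q^2$ frequencies. So with probability at least $2/3$, the true $H$ lies in $K_h$. The algorithm outputs any $\hat H\in K_h$, and then $\operatorname{dist}_t(H,\hat H)\le q^{-2}\le\varepsilon$.

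**Cost.** The number of experiments is at most $hq^{10}\le q^{11}$. Our choice of $h$ gives
$$h-3\ge\log_{36}(2+\Lambda),\qquad6^h\le6^4\sqrt{2+\Lambda}=O\Big(1+\frac{\Lambda}{\log(2+\Lambda)}\Big).$$
Therefore
$$\log q=O\Big(\log\frac{N+1}{\varepsilon}+\frac{\log t}{\log(2+\Lambda)}\Big),$$
which is the claimed bound. ∎
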